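\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{alemma}{Lemma}[section]
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}

\title{A Folk Theorem for Limited Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-shot games in which players rule out their own actions over finitely many periods. A commitment structure determines who can rule out what, and when. Consider a two-player game with one-dimensional actions, strictly quasi-concave payoffs, monotone externalities, and either strategic substitutes or strategic complements. Under boundary conditions that make extreme actions unattractive, every outcome giving each player more than her minmax payoff is the \emph{unique} pure-strategy subgame perfect outcome under some commitment structure. The result extends to quantity competition among any number of firms, provided each firm can stay out of the market and each can flood it. Commitments to intervals are much weaker. In the two-player games above with strategic complements and a unique Nash equilibrium, we characterize their outcomes exactly and show that the Nash payoffs are lower bounds.
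\end{abstract}

\section{Introduction}

Strategic decisions are seldom made at a stroke. A firm builds capacity, signs supply contracts and hires workers. Each step removes some of its options, and its rivals react in between. An outside observer may know the firms' payoffs well and yet know little about who can rule out what, and when. What can this observer predict?

\citet{BHV} answer the question for the case in which one player commits once. Their leader picks a set of actions from an exogenous collection, and they characterize the outcomes that are \emph{plausible}, meaning that they arise for some collection. The predictions are informative. For instance, in a duopoly with zero costs and inverse demand $1-q_1-q_2$, the price lies between $1/6$ and $1/3$. We take up the same question when all players may commit, in any order and in any finite number of steps.

The same duopoly shows what is at stake. Suppose firm 2 can either restrict itself to the quantities $\{1/4,3/5\}$ or stay flexible. If it stays flexible, firm 1 becomes a Stackelberg leader and firm 2 earns $1/16$. If it restricts itself, firm 1 can either fix its quantity at $1/4$ or stay flexible, in which case firm 2 moves first. As first mover, firm 2 prefers $3/5$ to $1/4$ (its profits are $3/25$ and $3/32$), which leaves $1/25$ to firm 1. Against a quantity fixed at $1/4$, firm 2 prefers $1/4$, and both firms earn $1/8$. Both firms therefore commit. The unique equilibrium outcome is a perfect cartel, although the market opens only once.

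Our main result shows that, in a broad class of games, individual rationality is essentially the only prediction that survives. Take a two-player game with one-dimensional actions, strictly quasi-concave payoffs, monotone externalities, and strategic substitutes or complements. Suppose it satisfies a boundary condition, met by standard Cournot and Bertrand models, that makes extreme actions unattractive. Then every outcome giving both players more than their minmax payoffs is the unique pure-strategy equilibrium outcome under some commitment structure (Theorem~\ref{thm:folk}). No commitment structure gives a player less than her minmax payoff. The same conclusions hold for quantity competition among any number of firms, if each firm can stay out of the market and each can flood it (Theorem~\ref{thm:n}).

The theorem uses no repetition, transfers, mediators or private information, and no player can make a commitment that is contingent on her rival's behavior. Since the equilibrium outcome is unique, the result cannot be overturned by selecting among equilibria.

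The difficulty is to make severe punishments credible. In the example, the threat is an action that firm 2 likes to take as a leader. In general, holding a player near her minmax payoff requires an action that the punisher very much dislikes. We break this action into many small escalations. After each of them the victim has a chance to concede, and she takes it because she expects further escalation otherwise. The concession makes each escalation worthwhile, as the cost of the earlier ones is sunk. The last escalation is made credible by a gap in one player's set of actions, which turns a small change in her rival's action into a large change in her own.

We also identify limits. If players can only commit to intervals, then in smooth games with nonzero marginal externalities no interior efficient outcome is plausible (Proposition~\ref{prop:int}). For the two-player games above with strategic complements and a unique no-commitment outcome, we characterize the outcomes of interval commitments exactly; each player obtains at least her no-commitment payoff (Theorem~\ref{thm:int}). Finally, no fixed number of periods suffices for the folk theorem, even among linear duopolies (Proposition~\ref{prop:T}).

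We contribute to the literature on commitment to subsets of actions. Besides \citet{BHV}, whose question and terminology we adopt, the closest paper is \citet{BH}. They show that gaps in the sets of feasible outputs can support a collusive equilibrium in a one-shot duopoly, and they extend their analysis to two-sided limited commitment. The idea that gaps permit collusion is theirs. We identify the whole set of outcomes across finite multi-stage structures, up to those in which a player gets exactly her minmax payoff, and we obtain each as a unique outcome. In \citet{BHR}, \citet{Renou} and \citet{DI}, players choose their restrictions freely. \citet{BHR} find that interval commitments generically lead to inefficiency and that additional rounds add nothing.

Other folk theorems for one-shot games rely on richer instruments: commitments that condition on one another \citep{Tenn,KKLS}, or the gradual removal of mixed strategies \citep{DC}. \citet{GOC} obtain efficiency from staged commitments to side payments. The use of small steps to create credibility goes back to \citet{Schelling}, and escalation driven by sunk costs to \citet{Shubik}. As in \citet{BK}, incentives at the end of our game support much larger ones earlier on, but we do not need multiple equilibria.

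Lastly, a number of papers fix a base game and vary its extensive form. \citet{Nishihara} and \citet{DE} do so by making players uncertain about the order of moves. In our model the order of moves and all past moves are public. Our result is in this respect closer to the agenda theorem of \citet{McKelvey} for majority voting.

\section{The Model}\label{sec:model}

\subsection{Setup}

There are $n\ge2$ players. Player $i$ has action space $A_i=[\ul a_i,\ol a_i]$, where $\ul a_i<\ol a_i$. Her payoff $u_i$ is continuous on $A=\prod_iA_i$ and strictly quasi-concave in her own action. Externalities are negative throughout:
\begin{itemize}
\item[\textbf{(E)}] for $j\neq i$, $u_i$ is strictly decreasing in $a_j$ whenever $a_i$ is interior.
\end{itemize}
By continuity, $u_i$ is weakly decreasing in $a_j$ everywhere. Positive externalities are covered by reversing the order of all actions.

Play lasts for a finite number $T$ of periods, and past choices are public. Each player has a \emph{current set}, initially $A_i$. For every history leading to a period $t<T$ and every player, a \emph{commitment structure} specifies a collection of non-empty sets whose union is her current set. The players simultaneously select their new current sets from these collections. In period $T$ they simultaneously choose actions from their current sets. \emph{Equilibrium} means pure-strategy subgame perfect equilibrium. The model of \citet{BHV} is the case in which $n=T=2$ and only one player has a choice in period 1.

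\subsection{Definitions and Notation}

An \emph{outcome} is an element of $A$. It is \emph{plausible} if it is an equilibrium outcome under some commitment structure. The equilibrium outcomes for $T=1$ are the \emph{Cournot outcomes}.

An \emph{agenda} is a commitment structure with two properties. First, before period $T$, at most one player has a choice at any history. Second, she chooses among finitely many sets, each a finite union of closed intervals (possibly points), any two of which share at most finitely many points. An outcome is \emph{uniquely plausible} if, under some agenda, an equilibrium exists and all equilibria yield this outcome.

Let $R_i(a_{-i})$ be the best response of player $i$; it is unique and continuous. By (E), her minmax payoff is
\[
m_i:=\max_{a_i\in A_i}u_i(a_i,\ol a_{-i}).
\]
An outcome $a$ is \emph{strictly individually rational} if $u_i(a)>m_i$ for all $i$. Under any commitment structure, a player can keep the action $R_i(\ol a_{-i})$ available and eventually play it. Hence
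\begin{equation}\label{eq:IR}
u_i(a)\ge m_i\quad\text{for every plausible $a$ and every $i$.}
\end{equation}

Now let $n=2$. Actions are \emph{strategic substitutes} if each $R_i$ is strictly decreasing wherever it is interior and, for $a_i<a_i'$ and $a_j<a_j'$,
\[
u_i(a_i,a_j)\ge u_i(a_i',a_j)\ \Longrightarrow\ u_i(a_i,a_j')>u_i(a_i',a_j').
\]
They are \emph{strategic complements} if, for $a_i<a_i'$ and $a_j<a_j'$,
\[
u_i(a_i',a_j)\ge u_i(a_i,a_j)\ \Longrightarrow\ u_i(a_i',a_j')>u_i(a_i,a_j').
\]
We refer to these implications as \emph{single crossing}. For smooth payoffs, negative cross-partial derivatives give substitutes and positive ones give complements. Our two-player theorems assume one of the following conditions.
\begin{itemize}
\item[\textbf{(S)}] Actions are strategic substitutes, and $u_i(\ul a_i,a_j)\le m_i$ and $u_i(\ol a_i,a_j)\le m_i$ for all $i$ and $a_j$.
\item[\textbf{(C)}] Actions are strategic complements, and $u_i(\ul a_i,a_j)\le u_i(\ol a_i,a_j)<m_i$ for all $i$ and $a_j$.
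\end{itemize}
Under either condition, strictly individually rational outcomes are interior.

With two players we write $A_1=[\ul x,\ol x]$ and $A_2=[\ul y,\ol y]$. The payoffs of players 1 and 2 at outcome $(x,y)$ are $u(x,y)$ and $v(x,y)$. We also let
\[
F(y):=\max_{x\in A_1}u(x,y).
\]
This function is continuous and non-increasing, and $F(\ol y)=m_1$. Under (C), best responses are interior, so $F$ is strictly decreasing.

\subsection{Duopoly Example}\label{sec:duo}

The duopoly of \citet{BHV} has $A_i=[0,2/(2-r)]$, where $r<2$ measures returns to scale, and
\begin{equation}\label{eq:duo}
u_i(a_i,a_j)=a_i-a_ia_j-\Big(1-\frac r2\Big)a_i^2.
\end{equation}
The cross-partial derivative is $-1$. The smallest quantity yields zero profit and the largest yields at most zero. So (E) and (S) hold for every $r<2$, including the values for which there are several Cournot outcomes. If $r\ge0$ then $m_i=0$. The example in the introduction has $r=0$.

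\section{Preliminaries}\label{sec:prelim}

This section develops a method for building agendas that does not rely on how ties are broken. Omitted proofs are in Appendix~\ref{A:prelim}.

A \emph{box} is a product $B=\prod_iB_i$ of non-empty compact sets $B_i\subseteq A_i$. A \emph{scheme} on $B$ is a finite tree whose nodes are labeled with boxes, the root with $B$. Each non-terminal node belongs to a player $i$. The labels of its children differ from its own only in the set of player $i$, and the union of their sets for $i$ is its set for $i$.

For each node $h$ we define a non-empty compact set $\Omega(h)$. At a terminal node, $\Omega(h)$ is the label of $h$. At a node of player $i$, with children indexed by $c$,
\[
\Omega(h):=\Big\{a\in\bigcup_c\Omega(c):\ u_i(a)\ge\max_c\min_{b\in\Omega(c)}u_i(b)\Big\}.
\]
Thus $\Omega(h)$ contains every outcome of backward induction, whatever is played in the terminal boxes. It can only grow when the sets $\Omega(c)$ grow.

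Let $O$ be open in $A$. The box $B$ \emph{forces} $O$ if $\Omega(\text{root})\subseteq O$ for some scheme on $B$. An outcome is \emph{enforceable} in $B$ if $B$ forces each of its open neighborhoods. The set of such outcomes is closed. Finally, let
\[
w_i(B):=\inf\big\{\lambda:\ B\text{ forces }\{u_i<\lambda\}\big\}.
\]
By compactness, $B$ forces $\{u_i<\lambda\}$ if and only if $w_i(B)<\lambda$. If $b$ is enforceable in $B$, then $w_i(B)\le u_i(b)$ for all $i$.

\begin{lemma}\label{lem:step}
Fix a box $B$, a player $i$, an open set $O$, and $\nu\in\mathbb R\cup\{-\infty\}$. Suppose that:
\begin{itemize}
\item[(a)] for each real $\nu'<\nu$, there is a compact $S_0\subseteq B_i$ such that $S_0\times B_{-i}$ forces $O\cap\{u_i>\nu'\}$;
\item[(b)] each action in $B_i$ lies in a compact $S\subseteq B_i$ such that $S\times B_{-i}$ forces $O\cup\{u_i<\nu\}$.
\end{itemize}
Then $B$ forces $O$.
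\end{lemma}

We use three consequences repeatedly.
\begin{itemize}
\item[\textbf{(R1)}] If each action in $B_i$ lies in a compact $S\subseteq B_i$ such that $S\times B_{-i}$ forces $O$, then $B$ forces $O$.
\item[\textbf{(R2)}] If $a$ is enforceable in $S\times B_{-i}$ for some $S\subseteq B_i$, and $w_i(B)<u_i(a)$, then $a$ is enforceable in $B$.
\item[\textbf{(R3)}] Let $n=2$. Given a box $X\times Y$, let $L$ be the set of $(x,y)$ such that $x\in X$ and $y$ is a best response to $x$ within $Y$. Then $X\times Y$ forces every open set containing $L$. If $(x,y)$ is the only maximizer of $u$ on $L$, and $y$ is the only best response to $x$ within $Y$, then $(x,y)$ is enforceable in $X\times Y$. The same holds with the players' roles exchanged.
\end{itemize}
For (R1) take $\nu=-\infty$, and for (R2) take $\nu=u_i(a)$. For (R3), apply the lemma with singleton sets, first to player 2 in each box $\{x\}\times Y$ with $\nu=\max_Yv(x,\cdot)$, and then to player 1.

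\begin{definition}
An outcome $a$ is \emph{reachable} from $B$ if there are boxes $B=B^0\supseteq B^1\supseteq\dots\supseteq B^K\ni a$ such that:
\begin{itemize}
\item[(i)] $B^k$ differs from $B^{k-1}$ only in the set of one player $i(k)$, and $w_{i(k)}(B^{k-1})<u_{i(k)}(a)$;
\item[(ii)] for some player $j$, $B^K_{-j}=\{a_{-j}\}$, and $a_j$ is the only best response to $a_{-j}$ within $B^K_j$.
\end{itemize}
\end{definition}

The players thus give up actions in turn, each under the threat of a strictly lower payoff. By Lemma~\ref{lem:step} and (R2), an outcome that is reachable from $B$ is enforceable in $B$.

\begin{lemma}\label{lem:reach}
Every interior outcome that is reachable from $A$ is uniquely plausible.
\end{lemma}

\section{Interval Commitment Structures}\label{sec:int}

We begin with commitment structures in which all sets are intervals, and call their equilibrium outcomes \emph{I-plausible}. The first result is an unraveling argument of a kind familiar from games with irreversible contributions \citep{AP,LT}.

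\begin{proposition}\label{prop:int}
If $a$ is I-plausible, then $a_i\ge R_i(a_{-i})$ for some $i$. In particular, if payoffs are differentiable and $\partial u_j/\partial a_i<0$ at interior outcomes for all $i\ne j$, then no interior Pareto-efficient outcome is I-plausible.
\end{proposition}

\begin{proof}
Suppose $a_i<R_i(a_{-i})$ for all $i$. View period $T$ as a choice among singletons. Consider the last period on the equilibrium path at the start of which some player $i$ has an action above $a_i$ available. Her current set is an interval, so it contains some $x\in(a_i,R_i(a_{-i})]$. At the end of this period no other player $j$ has an action above $a_j$. By keeping $x$ and playing it, player $i$ obtains at least $u_i(x,a_{-i})>u_i(a)$, a contradiction.

For the second claim, $a_i\ge R_i(a_{-i})$ gives $\partial u_i/\partial a_i\le0$ at an interior outcome. Lower $a_i$ by $\varepsilon$ and another player's action by $\kappa\varepsilon$. For a small fixed $\kappa>0$, all players gain to first order in $\varepsilon$.
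\end{proof}

With strategic complements we obtain an exact characterization.

\begin{theorem}\label{thm:int}
Let $n=2$. Suppose (C) holds and there is a unique Cournot outcome $a^C$. An outcome $a$ is I-plausible if and only if $u_i(a)\ge u_i(a^C)$ for both players and $a_i\ge R_i(a_{-i})$ for at least one.
\end{theorem}

For the \emph{if} part, let $a=(x,y)$ with $y\ge R_2(x)$, and write $a^C=(x^C,y^C)$. Since $F(y)\ge u(a)\ge F(y^C)$, we have $y\le y^C$. Let player 2 choose between $[y,\ol y]$ and $A_2$. If she chooses the former, let player 1 choose between $\{x\}$ and $A_1$. When either player keeps her whole action space, $a^C$ is an equilibrium of the last period. So it is an equilibrium for both to commit, and the outcome is $a$.

The \emph{only if} part is proved in Appendix~\ref{A:int}. It shows that, under strategic complements, the Cournot lower bound of \citet{BHV} holds for both players and for any timing.

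\section{Beyond Interval Commitment Structures}\label{sec:main}

\subsection{Two Players}\label{sec:two}

Our main result is a near converse to \eqref{eq:IR}. Its proof is in Appendix~\ref{A:two}.

\begin{theorem}\label{thm:folk}
Let $n=2$ and suppose (S) or (C) holds. Then every strictly individually rational outcome is uniquely plausible.
\end{theorem}

Together with \eqref{eq:IR}, the theorem settles the plausibility of every outcome, except those that are individually rational and give some player exactly her minmax payoff.

To see how punishments work, fix $\lambda$ slightly above $m_1$ and let $F(t)=\lambda$. Player 1 obtains at most $\lambda$ once player 2 is committed to $[t,\ol y]$. Now suppose player 1 can be held to $\lambda$ when player 2 is committed to $[s,\ol y]$, where $s<t$. Player 1 is then willing to \emph{concede}, that is, to commit to a low action that leaves her barely more than $\lambda$. The concession benefits player 2 by a discrete amount. If player 2 is committed to a slightly larger interval, she is therefore willing to shrink it to $[s,\ol y]$ in order to obtain the concession. The punishment thus propagates to lower and lower values of $s$.

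This argument cannot start at $s=t$, where player 1 has nothing to concede. The first step uses a gap, and who holds the gap depends on the game. Under (S) it is the victim. Her set excludes a small interval around $R_1(t)$, so her response drops discretely when her rival's action passes $t$, which rewards the last escalation. Two sets with disjoint gaps cover $A_1$, so she cannot avoid having one. Under (C) it is the punisher. She keeps one very low action, which she prefers to the punishment only if the victim concedes.

It remains to dismantle the threats along the equilibrium path. If $y^*\ge R_2(x^*)$ at the target $(x^*,y^*)$, then player 2 commits to a set in which $y^*$ is her best response to $x^*$, and player 1 commits to $x^*$. If both target actions are below the best responses, Proposition~\ref{prop:int} shows that intervals will not do. Under (S), the players then alternate. Player 1 gives up some tempting actions, player 2 widens a gap above $y^*$, and so on. The steps are chosen so that player 2 always remains willing to cross her gap if player 1 refuses to continue.

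Some condition on extreme actions is needed for the theorem. If each payoff is strictly increasing in the player's own action, as in a continuous prisoner's dilemma, then the proof of Proposition~\ref{prop:int} applies to arbitrary sets and shows that only $\ol a$ is plausible.

\subsection{Many Players}\label{sec:many}

The theorem extends to oligopolies in which any firm can stay out of the market and any firm can flood it.
\begin{itemize}
\item[\textbf{(O)}] For all $i$, $\ul a_i=0$ and $u_i(0,a_{-i})=0$; and $u_i(a)\le0$ whenever $a_j=\ol a_j$ for some player $j$, possibly $i$ herself. Any two players' actions are strategic substitutes when the remaining actions are held fixed.
\end{itemize}
Under (O), $m_i=0$ for all $i$.

\begin{theorem}\label{thm:n}
Let $n\ge2$ and suppose (O) holds. Then every outcome at which all payoffs are strictly positive is uniquely plausible.
\end{theorem}

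The new difficulty is that bystanders react to a punishment. To punish firm $k$, we give a rival the following choice. It can fix a quantity that leaves room for some third firm, which then takes over the task. Or it can commit to a range of quantities that keeps all third firms out, in which case the two-player construction applies. Appendix~\ref{A:many} contains the proof.

\subsection{The Number of Periods}

Long sequences of escalations cannot be avoided. Consider the differentiated duopoly with $A_i=[0,1]$ and $u_i=a_i(1-a_i-da_j)$, where $0<d\le1$. It satisfies (S), with $m_i=(1-d)^2/4$.

\begin{proposition}\label{prop:T}
In this duopoly, if $T<1/(4d)$, then every equilibrium under a $T$-period commitment structure gives each firm at least
\[
\frac14\Big(1-d\big(\tfrac12+\sqrt{Td}\,\big)\Big)^2>m_i.
\]
\end{proposition}

\begin{proof}
Let $f(y)=y(1-y)$, so that $f(y)-d\le v(x,y)\le f(y)$. At any history at which its current set is $Y$, firm 2 can secure payoffs arbitrarily close to $\sup_Yf-d$ or better. The set $Y'$ that it selects in equilibrium (a singleton in period $T$) therefore satisfies $\sup_{Y'}f\ge\sup_Yf-d$. Whatever firm 1 does, the final action of firm 2 thus satisfies $f(y)\ge1/4-Td$, so $y\le1/2+\sqrt{Td}$. Firm 1 can keep, and then play, its best response to this upper bound. The argument for firm 2 is symmetric.
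\end{proof}

Lowering one firm's quantity from the Cournot outcome produces strictly individually rational outcomes that give this firm arbitrarily little more than $m_i$. The number of periods needed in Theorem~\ref{thm:folk} therefore grows without bound as $d\to0$.

\section{Application}

\paragraph{Quantity competition.} In the duopoly \eqref{eq:duo} with $0\le r<2$, every outcome at which both firms make a profit is uniquely plausible. No outcome at which a firm makes a loss is plausible.

Take $r=0$. With a single commitment by a single firm, \citet{BHV} find that the leader produces between $1/3$ and $2/3$ and the follower best-responds. The price then lies in $[1/6,1/3]$. With general commitment structures, every price in $(0,1)$ is uniquely plausible, together with any strictly positive market shares. Producer surplus can equal the monopoly profit, and welfare can be arbitrarily close to the first best.

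Theorem~\ref{thm:n} covers $n$ firms with profits
\[
u_i(a)=a_i\Big(\alpha_i-\sum_{j=1}^n\beta_{ij}a_j\Big),\qquad \alpha_i,\beta_{ij}>0,
\]
provided $\ol a_j\ge\max_i\alpha_i/\beta_{ij}$ for all $j$. In particular, with any number of identical firms, an equal division of the monopoly output is the unique equilibrium outcome under some agenda.

\paragraph{Price competition.} Let two firms have profits $p_i(1-p_i+dp_j)$, where $0<d<1$ and $p_i\in[0,1/(1-d)]$. With $a_i=-p_i$, conditions (E) and (C) hold and $m_i=1/4$. Every pair of prices giving both firms more than $1/4$ is uniquely plausible. By Theorem~\ref{thm:int}, a pair of prices is I-plausible if and only if both firms earn at least $1/(2-d)^2$ and some firm's price is no higher than its best response.

\section{Conclusion}

When one player commits once, the payoffs of the underlying game place substantial limits on what limited commitment can achieve. We have shown that, in standard models of competition, these limits reduce to individual rationality once all players can commit gradually. Sharper predictions require some knowledge of the commitment structure, for example that it involves only intervals or only a few periods.

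Our agendas are tailored to the payoffs and to the target, and the opportunities they offer depend on the history. We have not considered mixed strategies. With three or more players, the cases of strategic complements and of tight capacity constraints remain open.

\begin{thebibliography}{99}
\bibitem[Admati and Perry(1991)]{AP} Admati, A. and M. Perry (1991). Joint projects without commitment. \emph{Review of Economic Studies} 58, 259--276.
\bibitem[Bade, Haeringer and Renou(2009)]{BHR} Bade, S., G. Haeringer and L. Renou (2009). Bilateral commitment. \emph{Journal of Economic Theory} 144, 1817--1831.
\bibitem[Beno\^it and Krishna(1985)]{BK} Beno\^it, J.-P. and V. Krishna (1985). Finitely repeated games. \emph{Econometrica} 53, 905--922.
\bibitem[Bizzotto and Hinnosaar(2026)]{BH} Bizzotto, J. and T. Hinnosaar (2026). Collusion without patience. Working paper, February 2026.
\bibitem[Bizzotto, Hinnosaar and Vigier(2022)]{BHV} Bizzotto, J., T. Hinnosaar and A. Vigier (2022). The limits of limited commitment. arXiv:2205.05546.
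\bibitem[Deng and Conitzer(2017)]{DC} Deng, Y. and V. Conitzer (2017). Disarmament games. \emph{Proceedings of the 31st AAAI Conference on Artificial Intelligence}.
\bibitem[Doval and Ely(2020)]{DE} Doval, L. and J. Ely (2020). Sequential information design. \emph{Econometrica} 88, 2575--2608.
\bibitem[Dutta and Ishii(2016)]{DI} Dutta, R. and R. Ishii (2016). Dynamic commitment games, efficiency and coordination. \emph{Journal of Economic Theory} 163, 699--727.
\bibitem[Geffner, Oesterheld and Conitzer(2025)]{GOC} Geffner, I., C. Oesterheld and V. Conitzer (2025). Maximizing social welfare with side payments. arXiv:2508.07147.
\bibitem[Kalai et al.(2010)]{KKLS} Kalai, A., E. Kalai, E. Lehrer and D. Samet (2010). A commitment folk theorem. \emph{Games and Economic Behavior} 69, 127--137.
\bibitem[Lockwood and Thomas(2002)]{LT} Lockwood, B. and J. Thomas (2002). Gradualism and irreversibility. \emph{Review of Economic Studies} 69, 339--356.
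\bibitem[McKelvey(1976)]{McKelvey} McKelvey, R. (1976). Intransitivities in multidimensional voting models and some implications for agenda control. \emph{Journal of Economic Theory} 12, 472--482.
\bibitem[Nishihara(1997)]{Nishihara} Nishihara, K. (1997). A resolution of $N$-person prisoners' dilemma. \emph{Economic Theory} 10, 531--540.
\bibitem[Renou(2009)]{Renou} Renou, L. (2009). Commitment games. \emph{Games and Economic Behavior} 66, 488--505.
\bibitem[Schelling(1960)]{Schelling} Schelling, T. (1960). \emph{The Strategy of Conflict}. Harvard University Press.
\bibitem[Shubik(1971)]{Shubik} Shubik, M. (1971). The dollar auction game: a paradox in noncooperative behavior and escalation. \emph{Journal of Conflict Resolution} 15, 109--111.
\bibitem[Tennenholtz(2004)]{Tenn} Tennenholtz, M. (2004). Program equilibrium. \emph{Games and Economic Behavior} 49, 363--373.
\end{thebibliography}

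\appendix

\section{Appendix of Section \ref{sec:prelim}}\label{A:prelim}

For a compact $X\subseteq A_i$, let $X^\delta$ be its closed $\delta$-neighborhood in $A_i$. For a box, let $B^\delta=\prod_iB_i^\delta$. Replacing every label of a scheme by its $\delta$-neighborhood gives another scheme, whose outcome sets we denote by $\Omega^\delta(h)$.

\begin{alemma}\label{lem:thick}
If a scheme on $B$ has $\Omega(\mathrm{root})\subseteq O$, then $\Omega^\delta(\mathrm{root})\subseteq O$ for some $\delta>0$. Moreover, every box $B'$ with $B\subseteq B'\subseteq B^\delta$ forces $O$.
\end{alemma}

\begin{proof}
The compact sets $\Omega^\delta(h)$ shrink as $\delta\downarrow0$. We claim that their intersection is $\Omega(h)$. This is clear at terminal nodes. If it holds at the finitely many children $c$ of a node of player $i$, then $\min_{\Omega^\delta(c)}u_i\to\min_{\Omega(c)}u_i$ for each $c$, so it holds at the node itself. Compactness now gives the first statement. For the second, intersect every enlarged label with $B'$.
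\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
By Lemma~\ref{lem:thick}, each set $S$ in (b) can be enlarged to a compact neighborhood in $B_i$ of the action concerned. Finitely many of these sets cover $B_i$. Let $\Omega$ be the union of the outcome sets of the corresponding schemes. If $\Omega\subseteq O$, let player $i$ choose among these schemes. Otherwise, $u_i$ has a maximum $\nu'<\nu$ on the compact set $\Omega\setminus O$. Add the scheme given by (a) for $\nu'$ as one more option. Its outcomes lie in $O$, and its presence eliminates $\Omega\setminus O$ at the root.
\end{proof}

Call a set \emph{regular} if it is a non-empty finite union of closed intervals of positive length. Let $d_H$ denote Hausdorff distance.

\begin{alemma}\label{lem:agenda}
Suppose $B$ forces $O$. There is $\delta>0$ with the following property. Let $B'$ be a box in which each $B'_i$ is either regular with $d_H(B'_i,B_i)<\delta$, or a singleton equal to $B_i$. Then some agenda starting from $B'$ has an equilibrium, and all its equilibrium outcomes lie in $O$.
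\end{alemma}

\begin{proof}
Take a scheme showing that $B$ forces $O$. We may assume that no node belongs to a player whose set in $B$ is a singleton. Indeed, such a node has the same label as its children, and replacing it by a child that maximizes $\min_{\Omega(c)}u_i$ can only shrink the outcome sets. Choose $\delta$ as in Lemma~\ref{lem:thick}.

We relabel the tree from the root down, starting with $B'$. Consider a node at which the mover's set $X$ is covered by sets $X_c$. Suppose $X$ has been replaced by a regular $X'$ with $\delta':=d_H(X',X)<\delta$. Cut $X'$ into finitely many closed intervals shorter than $\delta-\delta'$. Each piece $P$ has a point within $\delta'$ of at least one $X_c$. Divide $P$ into equal closed subintervals, one for each such $c$, and let $X'_c$ be the union of the subintervals assigned to $c$. The sets $X'_c$ are regular, cover $X'$, and overlap only at finitely many points. They also satisfy $d_H(X'_c,X_c)<\delta$, so the construction can continue.

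At each terminal node, let the players in turn select a connected component of their sets. Add periods without choices so that all branches have the same length. The result is an agenda. The last-period games have compact intervals as action sets, so they have pure equilibria by Brouwer's theorem. All earlier choices are finite and sequential, so an equilibrium exists. By backward induction, every equilibrium outcome following node $h$ lies in $\Omega^\delta(h)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reach}]
Take boxes $A=B^0,\dots,B^K$ and a player $j$ as in the definition of reachability, and delete repetitions. Choose $\delta$ small enough that Lemma~\ref{lem:agenda} applies to each $B^{k-1}$ with $O=\{u_{i(k)}<u_{i(k)}(a)\}$.

There is a regular $Z$ with $B_j^K\subseteq Z\subseteq(B_j^K)^{\delta/2}$ in which $a_j$ is still the only best response to $a_{-j}$. If $a_j=R_j(a_{-j})$, take the whole neighborhood. If $a_j<R_j(a_{-j})$, the actions weakly preferred to $a_j$ form an interval $[a_j,c]$ that meets $B^K_j$ only at $a_j$. Remove $(a_j,c+\eta)$ from the neighborhood, for small $\eta>0$. What remains is regular because $a_j$ is interior. The case $a_j>R_j(a_{-j})$ is symmetric.

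Define $C_i^k=\{a_i\}$ if $B_i^k=\{a_i\}$. Otherwise, let $C_i^k=Z$ if $i=j$ and $B_j^k=B_j^K$, and let $C_i^k=(B_i^k)^{\delta/2}$ in the remaining cases. These sets decrease with $k$.

For each $k\ge1$, choose a finite $\delta/4$-dense subset of the regular set $C^{k-1}_{i(k)}$. Choose these subsets to be pairwise disjoint, and to avoid $a_{i(k)}$ and the endpoints of the components of all the sets $C^l_{i(k)}$. Surround each chosen point by an open interval of radius less than $\delta/4$. Make the intervals so short that their closures are pairwise disjoint and avoid the same points. Let $W_k$ be the union of the intervals for step $k$, and put
\[
D_i^k:=C_i^k\setminus\bigcup_{l\le k:\ i(l)=i}W_l .
\]
Each $D_i^k$ contains $a_i$. It is either regular with $d_H(D_i^k,B_i^k)<\delta$, or a singleton equal to $B_i^k$. Also $D^0=A$.

At step $k$, let player $i=i(k)$ choose between $D^k_i$ and the closure of $D_i^{k-1}\setminus D_i^k$. The second set is regular and shares finitely many points with the first. It contains $W_k$, so its Hausdorff distance from $B_i^{k-1}$ is less than $\delta$. If she chooses it, continue with the agenda of Lemma~\ref{lem:agenda}, every equilibrium of which gives her less than $u_i(a)$. If she chooses $D^k_i$, go to the next step.

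After step $K$, the only equilibrium outcome in $D^K$ is $a$. By backward induction, each mover strictly prefers $D_i^k$. So an equilibrium exists, and every equilibrium yields $a$.
\end{proof}

\section{Appendix of Section \ref{sec:int}}\label{A:int}

\begin{proof}[Proof of Theorem \ref{thm:int}]
Given Proposition~\ref{prop:int} and the argument in the text, it remains to show that I-plausible outcomes give both players at least their Cournot payoffs.

Consider the simultaneous-move game on a product of closed intervals. Best responses in this game are continuous and non-decreasing. Iterating them from an outcome $p$ gives the following fact.
\begin{itemize}
\item[($\ast$)] If each player's best response to $p$ is at most (at least) her action in $p$, then the game has an equilibrium $e\le p$ (respectively, $e\ge p$).
\end{itemize}
Each such game has exactly one equilibrium. Indeed, two distinct equilibria $e,e'$ would be strictly ordered in both coordinates, say $e_i<e_i'$. Strict quasi-concavity then gives $R_i(e_{-i})\le e_i$ and $R_i(e'_{-i})\ge e_i'$ for both $i$. Applying ($\ast$) on $A$ yields two different Cournot outcomes.

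For intervals $X,Y$, let $e(X,Y)$ be the equilibrium on the closure of $X\times Y$. By uniqueness, it depends continuously on the endpoints. We show that, in a subgame with current sets $X$ and $Y$, every equilibrium outcome $a$ gives both players at least their payoffs at $e:=e(X,Y)$. View period $T$ as a choice among singletons, and use induction on the number of remaining periods. The claim is trivial when none remains.

Let $X'$ and $Y'$ be the sets selected first in the equilibrium, and let $p=e(X,Y')$. Player 1 can select intervals $X_k$ containing points that converge to $p_1$. Along a subsequence, their closures converge to an interval that contains $p_1$ and lies in the closure of $X$. Hence $e(X_k,Y')\to p$. The induction hypothesis gives the first of the following inequalities, and the second is symmetric:
\begin{equation}\label{eq:dev}
u(a)\ge u(p),\qquad v(a)\ge v\big(e(X',Y)\big).
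\end{equation}

We claim that $p_2\le e_2$. Suppose not, and let $y'$ be the best response to $p_1$ in the closure of $Y$. Then $y'<p_2$, since otherwise ($\ast$) gives $e\ge p$. It follows that $p_2=\inf Y'$, so $a_2\ge p_2$. Now $u(a_1,p_2)\ge u(a)\ge u(p)$, which implies $a_1=p_1$. As $a_2>y'$, we get $v(a)<v(p_1,y')$.

On the other hand, $p_1=a_1\in X'$, and the best response to $y'<p_2$ in the closure of $X'$ is at most $p_1$. By ($\ast$), $e(X',Y)\le(p_1,y')$. Player 2 best-responds at $e(X',Y)$, so (E) gives $v(e(X',Y))\ge v(p_1,y')$. This contradicts \eqref{eq:dev}.

Hence $p_2\le e_2$, and $u(a)\ge u(p)\ge u(e_1,p_2)\ge u(e)$. The argument for player 2 is symmetric.
\end{proof}

\section{Appendix of Subsection \ref{sec:two}}\label{A:two}

Fix $\lambda>m_1$. For $y$ such that $F(y)\ge\lambda$, write
\[
\{x:\ u(x,y)\ge\lambda\}=[l(y),h(y)].
\]
Under (S) or (C), this interval lies in the interior of $A_1$, and $u(\cdot,y)$ equals $\lambda$ at its endpoints. It shrinks as $y$ increases, and it reduces to $\{R_1(y)\}$ when $F(y)=\lambda$. By strict quasi-concavity, its endpoints are continuous in $y$.

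Fix also a compact $X\subseteq A_1$. An outcome $b$ is a \emph{concession} in $Y$ if $u(b)\le\lambda$ and each open neighborhood of $b$ is forced by $X\times Y_0$ for some compact $Y_0\subseteq Y$. The set $Y_0$ may depend on the neighborhood. Let $\Gamma(Y)$ be the supremum of $v(b)$ over the concessions in $Y$, with $\sup\emptyset=-\infty$. It is non-decreasing in $Y$. Applying Lemma~\ref{lem:step} to player 2, with $O=\{u<\lambda+\varepsilon\}$ and $\nu=\Gamma(Y)$, gives the following rule.
\begin{itemize}
\item[\textbf{(R4)}] Suppose each $y\in Y$ lies in a compact $Y'\subseteq Y$ such that $w_1(X\times Y')\le\lambda$ or $w_2(X\times Y')<\Gamma(Y)$. Then $w_1(X\times Y)\le\lambda$.
\end{itemize}

The theorem is a consequence of the next lemma.

\begin{alemma}\label{lem:key}
Suppose (S) or (C) holds. Let $a^*=(x^*,y^*)$ be strictly individually rational, with payoffs $u^*$ and $v^*$.
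\begin{itemize}
\item[(a)] If $y^*\ge R_2(x^*)$ or $x^*<R_1(y^*)$, then $a^*$ is reachable from $A_1\times Y$ for some compact $Y$.
\item[(b)] $w_1(A)<u^*$.
\end{itemize}
\end{alemma}

\begin{proof}[Proof of Theorem \ref{thm:folk}]
If the hypothesis of (a) fails, then $x^*\ge R_1(y^*)$, so it holds after the players are relabeled. We may thus assume that $a^*$ is reachable from some $A_1\times Y$. Part (b), with the roles exchanged, gives $w_2(A)<v^*$. Hence $a^*$ is reachable from $A$, and Lemma~\ref{lem:reach} applies.
\end{proof}

\subsection{Strategic Substitutes}

\begin{alemma}\label{lem:S}
Suppose (S) holds. Let $\lambda>m_1$ and $F(t)\ge\lambda$. Put $l=l(t)$, $h=h(t)$,
\[
X=A_1\setminus(l,h),\qquad g(y)=v\big(\min\{l,R_1(y)\},y\big).
\]
\begin{itemize}
\item[(i)] $w_2(X\times\{y\})\le g(y)$ for all $y$, and $w_2(X\times\{y\})\le v(h,y)$ for $y<t$.
\item[(ii)] $w_1(X\times[z,\ol y])\le\lambda$ for all $z>\ul y$.
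\item[(iii)] If $z>\ul y$, $y^*<t$ and $v(h,y^*)<\max_{y\ge z}g(y)$, then $w_1\big(X\times(\{y^*\}\cup[z,\ol y])\big)\le\lambda$.
\end{itemize}
In particular,
\begin{equation}\label{eq:minmax}
w_1(A_1\times[z,\ol y])\le m_1\quad\text{for all }z>\ul y.
\end{equation}
\end{alemma}

\begin{proof}
Note that $t<\ol y$. Assume first that $l<h$. The best responses to $t$ within $X$ are $l$ and $h$. By single crossing, every best response within $X$ to $y<t$ is at least $h$, and the only best response to $y>t$ is $\min\{l,R_1(y)\}$. With (R3), this proves (i).

We have $u\le\lambda$ on $X\times[t,\ol y]$. For $y>t$, the outcome $(\min\{l,R_1(y)\},y)$ is therefore a concession in $\{y\}$. By continuity of $g$,
\begin{equation}\label{eq:high}
\Gamma([s,\ol y])\ge g(y)\quad\text{for all }y\ge\max\{s,t\}.
\end{equation}
Call $s$ \emph{good} if $w_1(X\times[s,\ol y])\le\lambda$. Every $s\ge t$ is good.

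\emph{Step 1: if $s$ is good, then $\Gamma([s,\ol y])\ge g(s)$.} By \eqref{eq:high} we may assume $s<t$. Then $R_1(s)\ge R_1(t)>l$, so $g(s)=v(l,s)$. Let $\rho(x)=\max\{s,R_2(x)\}$ be the best response within $[s,\ol y]$. If $\rho(l)\ge t$, then \eqref{eq:high} gives
\[
\Gamma([s,\ol y])\ge g(\rho(l))\ge v(l,\rho(l))\ge v(l,s).
\]
Otherwise, $u(l,\rho(l))>\lambda>u(\ul x,\rho(\ul x))$. By the intermediate value theorem there are $x_k\le l$ such that $u(x_k,\rho(x_k))$ decreases strictly to $\lambda$. As $s$ is good, (R3) and (R2) show that each $(x_k,\rho(x_k))$ is enforceable in $X\times[s,\ol y]$. Moreover, $v(x_k,\rho(x_k))\ge v(x_k,s)\ge v(l,s)$. Any limit point of these outcomes is a concession worth at least $g(s)$ to player 2.

\emph{Step 2: proof of (ii).} Let $\sigma\le t$ be the infimum of those $s$ such that all $s'\ge s$ are good. Suppose $\sigma>\ul y$. Step 1 and (E) give
\[
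\Gamma([\sigma,\ol y])\ge g(\sigma)=v(l,\sigma)>v(h,\sigma).
\]
So, for some $\eta>0$, we have $v(h,y)<\Gamma([\sigma,\ol y])$ for all $y\in[\sigma-\eta,\sigma]$. Take $s$ in this interval and apply (R4) to $[s,\ol y]$. For $y>\sigma$, use $Y'=[y,\ol y]$. For $y\le\sigma$, use $Y'=\{y\}$: if $y<t$ then (i) applies, and if $y=t$ then $u\le\lambda$ on $X\times Y'$. Thus $s$ is good, which contradicts the definition of $\sigma$.

\emph{Step 3: proof of (iii).} By Steps 1 and 2, $\Gamma([z,\ol y])\ge\max_{y\ge z}g(y)$. Apply (R4), using (i) for $\{y^*\}$ and (ii) for $[z,\ol y]$.

\emph{Step 4: the case $l=h$.} Now $X=A_1$, $F(t)=\lambda$, and $l=h=R_1(t)$ is interior. Part (i) holds because $R_1$ is non-increasing. For the other parts, take $t_1\ne t_2$ close to $t$, so that $R_1(t_1)\ne R_1(t_2)$. Take $\lambda_k$ slightly below $F(t_k)$. The intervals $\{x:u(x,t_k)\ge\lambda_k\}$, $k=1,2$, then have positive length, are disjoint, and lie close to $R_1(t)$. The two associated sets $X_1$ and $X_2$ cover $A_1$. By continuity, the strict inequalities in (iii) carry over to $(\lambda_k,t_k)$. The case already proved and (R1) give (ii) and (iii) with $\max\{\lambda_1,\lambda_2\}$ in place of $\lambda$. This number can be made arbitrarily close to $\lambda$.

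Finally, \eqref{eq:minmax} is trivial if $F$ is constant. Otherwise, apply (ii) with $F(t)=\lambda$ and let $\lambda\downarrow m_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key} under (S)]
(a) If $y^*\ge R_2(x^*)$, let $Y=[y^*,\ol y]$. By \eqref{eq:minmax}, the boxes $A_1\times Y\supseteq\{x^*\}\times Y$ show that $a^*$ is reachable.

Now suppose $y^*<R_2(x^*)$ and $x^*<R_1(y^*)$. Take $t_0>y^*$ so close to $y^*$ that $x^*<R_1(t_0)$ and $\lambda:=u(x^*,t_0)>m_1$. Then $\lambda<u^*$ and $l(t_0)=x^*$. Let $\hat t>t_0$ satisfy $F(\hat t)=\lambda$, and put $\hat x=R_1(\hat t)$. We have $\hat x=l(\hat t)\ge x^*$ and $u(x^*,\hat t)<\lambda$, so $\hat x>x^*$. For $t\in[t_0,\hat t]$ we have $h(t)\ge\hat x$, and therefore
\begin{equation}\label{eq:kappa}
v(h(t),y^*)\le\kappa:=v(\hat x,y^*)<v^*.
\end{equation}
Fix $\mu$ with $\max\{\kappa,m_2\}<\mu<v^*$. Since $v(x^*,\ol y)\le m_2$, there is $z_0>R_2(x^*)$ with $v(x^*,z_0)=\mu$. Define
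\[
G(t,z):=\max_{y\ge z}\,v\big(\min\{l(t),R_1(y)\},y\big).
\]
This function is continuous on $[t_0,\hat t]\times[y^*,\ol y]$, and $G(t_0,z_0)\ge\mu$. By uniform continuity there are $t_0<t_1<\dots<t_K=\hat t$ such that
\begin{equation}\label{eq:mesh}
G(t_{k+1},z)>G(t_k,z)-(\mu-\kappa)\quad\text{for all $z$ and all $k<K$}.
\end{equation}
For $1\le k<K$, let $z_k$ be the largest $z\in[y^*,z_{k-1}]$ with $G(t_k,z)\ge\mu$, and let $z_k=y^*$ if there is none. Put
\[
X_0=\{x^*\},\qquad X_k=A_1\setminus\big(l(t_k),h(t_k)\big)\ \ (k\ge1),\qquad Y_k=\{y^*\}\cup[z_k,\ol y].
\]
Both sequences of sets increase with $k$, and $X_K=A_1$. We claim that the boxes
\[
X_K\times Y_{K-1}\supseteq X_{K-1}\times Y_{K-1}\supseteq X_{K-1}\times Y_{K-2}\supseteq\dots\supseteq X_1\times Y_0\supseteq X_0\times Y_0,
\]
with repetitions deleted, show that $a^*$ is reachable.

Player 1 moves at the boxes $X_{k+1}\times Y_k$. If $z_k=y^*$, Lemma~\ref{lem:S}(ii) applies. Otherwise $G(t_k,z_k)\ge\mu$, so $G(t_{k+1},z_k)>\kappa$ by \eqref{eq:mesh}, and Lemma~\ref{lem:S}(iii) applies by \eqref{eq:kappa}. In both cases, $w_1(X_{k+1}\times Y_k)\le\lambda<u^*$.

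Player 2 moves at the boxes $X_k\times Y_k$ with $z_k<z_{k-1}$. There, $G(t_k,z_k)\le\mu$ by the definition of $z_k$ and continuity. Lemma~\ref{lem:S}(i), \eqref{eq:kappa} and (R1) give $w_2(X_k\times Y_k)\le\mu<v^*$.

Lastly, $v(x^*,y)\le\mu<v^*$ for $y\ge z_0$. So $y^*$ is the only best response to $x^*$ within $Y_0$.

(b) Choose $\lambda\in(m_1,u^*)$ and let $b=(l(y^*),y^*)$. Then $u(b)=\lambda$ and $l(y^*)<\min\{x^*,R_1(y^*)\}$, so $v(b)\ge v^*>m_2$. By part (a), $b$ is enforceable in some box $A_1\times Y$. Apply Lemma~\ref{lem:step} to player 2 in $A$, with $O=\{u<u^*\}$, $\nu=v(b)$ and $S_0=Y$. Each $y>\ul y$ lies in $[y,\ol y]$, and $A_1\times[y,\ol y]$ forces $O$ by \eqref{eq:minmax}. On $A_1\times\{\ul y\}$ we have $v\le m_2<\nu$. Hence $A$ forces $O$.
\end{proof}

\subsection{Strategic Complements}

\begin{proof}[Proof of Lemma \ref{lem:key} under (C)]
Choose an interior $t$ so close to $\ol y$ that $\lambda:=F(t)<u^*$ and $v(x,y)<m_2$ whenever $y\ge t$. Then $\lambda>m_1$, $y^*<t$, and $R_2(x)<t$ for all $x$. Concessions are defined with this $\lambda$ and with $X=A_1$.

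For $y\le t$, let
\[
\Delta(y):=v(l(y),y)-v(l(y),t).
\]
Condition (C) and strict quasi-concavity give $v(x,t)>v(x,\ul y)$ for all $x$, so $\Delta(\ul y)<0$. Since $l(y^*)<x^*$, we have $v(l(y^*),y^*)\ge v^*>m_2$, so $\Delta(y^*)>0$. Let $y^\circ\in(\ul y,y^*)$ be the smallest zero of $\Delta$, and let $x^\circ=l(y^\circ)$. Against $y^\circ$, both $x^*$ and $R_1(t)$ give player 1 more than $\lambda$. Hence
\begin{equation}\label{eq:seed}
x^\circ<\min\{x^*,R_1(t)\},\qquad v(x^\circ,y^\circ)=v(x^\circ,t)<m_2.
\end{equation}
For $s\in[y^\circ,t]$, put $Y_s=\{y^\circ\}\cup[s,\ol y]$. Call $s$ \emph{good} if $w_1(A_1\times Y_s)\le\lambda$.

\emph{Step 1: $w_1(A_1\times\{y,t\})\le\lambda$ for $y\le y^\circ$, and $t$ is good.} If $x\le l(y)$, player 1 obtains at most $\lambda$ against both $y$ and $t$. If $x>l(y)$, then $\Delta(y)\le0$ and single crossing show that player 2 strictly prefers $t$, so player 1 obtains at most $F(t)=\lambda$. The first claim follows from (R3). The second follows from (R1), because $u\le\lambda$ on $A_1\times[t,\ol y]$.

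\emph{Step 2: all $s$ sufficiently close to $t$ are good.} We first show that $(x^\circ,y^\circ)$ is a concession in $Y_t$. Given an open neighborhood $O$ of it, choose $x'>x^\circ$ with $[x^\circ,x']\times\{y^\circ\}\subseteq O$. Against $x'$, player 2 strictly prefers $t$ to $y^\circ$. She therefore strictly prefers some $t'>t$ to $y^\circ$ against $x'$, and hence against all $x\ge x'$. Against $x^\circ$, she strictly prefers $y^\circ$ to $t'$, because $R_2(x^\circ)<t<t'$.

Now $F(t')<\lambda$, and $u(x,y^\circ)<\lambda$ for $x<x^\circ$. By (R3), every box $\{x\}\times\{y^\circ,t'\}$ thus forces $O\cup\{u<\lambda\}$, and $(x^\circ,y^\circ)$ is enforceable in $\{x^\circ\}\times\{y^\circ,t'\}$. Lemma~\ref{lem:step}, with $\nu=\lambda$, shows that $A_1\times\{y^\circ,t'\}$ forces $O$.

By \eqref{eq:seed}, it follows that $\Gamma(Y_t)\ge v(x^\circ,t)>v(R_1(t),t)$. For $y$ slightly below $t$, we get $w_2(A_1\times\{y\})\le v(R_1(y),y)<\Gamma(Y_t)$. Now apply (R4).

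\emph{Step 3: a reward and a penalty for player 2.} For $s\in[y^\circ,t)$, define $\rho_s(x)=\max\{s,R_2(x)\}$ and
\[
x(s):=\inf\{x:\ u(x,\rho_s(x))>\lambda\},\qquad y(s):=\rho_s(x(s)),\qquad b(s):=(x(s),y(s)).
\]
The set in braces contains $R_1(t)$, because $\rho_s<t$. It excludes a neighborhood of $\ul x$. So $u(b(s))=\lambda$, and there are $x_k\downarrow x(s)$ with $u(x_k,\rho_s(x_k))>\lambda$. We record three facts.

First, if $s$ is good, then $b(s)$ is a concession in $Y_s$. Indeed, $u(x_k,y^\circ)>\lambda$ implies $x_k>x^\circ$, so player 2 strictly prefers $t$ to $y^\circ$ against $x_k$. Her only best response within $Y_s$ is thus $\rho_s(x_k)$. By (R3) and (R2), the outcomes $(x_k,\rho_s(x_k))$ are enforceable in $A_1\times Y_s$, and so is their limit $b(s)$.

Second, $b(s')\to b(s)$ as $s'\downarrow s$. Indeed, $\rho_{s'}\ge\rho_s$ gives $x(s')\ge x(s)$. For each $k$, we also have $x(s')\le x_k$ once $s'$ is close enough to $s$.

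Third, let $c(s):=(R_1(y(s)),y(s))$. Then
\begin{equation}\label{eq:penalty}
w_2\big(A_1\times[s,y(s)]\big)\le v(c(s))<v(b(s)).
\end{equation}
To see this, note that $u(x_k,y(s))\ge u(x_k,\rho_s(x_k))>\lambda=u(x(s),y(s))$. Hence $R_1(y(s))>x(s)$ and $u(c(s))>\lambda$. As $y(s)$ is interior, (E) gives the strict inequality in \eqref{eq:penalty}. Within $[s,y(s)]$, the best response to $x\le x(s)$ is $\rho_s(x)$, which leaves player 1 at most $\lambda$. The best response to $x\ge x(s)$ is $y(s)$. By (R3), $c(s)$ is enforceable in $A_1\times[s,y(s)]$, which gives the weak inequality.

\emph{Step 4: every $s\in[y^\circ,t]$ is good.} Let $\sigma$ be the infimum of those $s\ge y^\circ$ such that all of $[s,t]$ is good. By Step 2, $\sigma<t$. The first two facts of Step 3 give $\Gamma(Y_\sigma)\ge v(b(\sigma))$. By \eqref{eq:penalty} and Lemma~\ref{lem:thick},
\[
w_2\big(A_1\times[s,y(\sigma)]\big)<\Gamma(Y_\sigma)
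\]
for all $s\in[y^\circ,\sigma]$ sufficiently close to $\sigma$, including $\sigma$ itself. Every point of $Y_s$ lies either in $[s,y(\sigma)]$ or in $Y_{s'}$ for some good $s'>\sigma$. By (R4), these $s$ are good. So $\sigma=y^\circ$, and $\sigma$ is good.

\emph{Step 5: proof of (b).} The sets $Y_{y^\circ}=[y^\circ,\ol y]$ and $\{y,t\}$, for $y\le y^\circ$, cover $A_2$. Steps 1 and 4 and (R1) give $w_1(A)\le\lambda<u^*$.

\emph{Step 6: proof of (a).} By \eqref{eq:seed}, $v(x,y^\circ)<m_2$ for all $x\ge x^*$. If $y^*\ge R_2(x^*)$, then $y^*$ is the only best response to $x^*$ within $Y_{y^*}$. By Step 4, the boxes $A_1\times Y_{y^*}\supseteq\{x^*\}\times Y_{y^*}$ show that $a^*$ is reachable.

Now suppose $y^*<R_2(x^*)$ and $x^*<R_1(y^*)$. There are interior actions $\tilde x>R_1(y^*)$ and $\tilde y\in(R_2(x^*),t)$ such that $u(\tilde x,y^*)=u^*$ and $v(x^*,\tilde y)=v^*$. Against $R_2(x^*)$, player 1 strictly prefers $\tilde x$ to $x^*$. Choose $x^+$ slightly above $\tilde x$ so that the same is true of $x^+$. Then
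\begin{equation}\label{eq:xplus}
u(x^+,y^*)<u^*,\qquad u(x^+,y)>u(x^*,y)\ \text{ for all }y\ge R_2(x^*).
\end{equation}
We have $v(x^+,y)<v^*$ for all $y\ge\tilde y$. So we can choose $z\in(R_2(x^*),\tilde y)$ such that
\begin{equation}\label{eq:z}
v(x^+,y)<v^*\ \text{ for all }y\ge z,\qquad v(x,z)>v(x,y^*)\ \text{ for all }x\ge x^*.
\end{equation}
The second property follows from $y^*<z<\tilde y$ and single crossing. Let $X^*=\{x^*,x^+\}$ and $Y=\{y^*\}\cup Y_z$. We show that $a^*$ is reachable through
\[
A_1\times Y\ \supseteq\ X^*\times Y\ \supseteq\ X^*\times\{y^*\}.
\]
In the last box, $x^*$ is the only best response by \eqref{eq:xplus}.

Next, $w_2(X^*\times Y)<v^*$. On $X^*\times\{y^\circ\}$ we have $v<m_2$. Against $y\ge z$, player 1 chooses $x^+$, and $v(x^+,y)<v^*$. In $X^*\times\{y^*,z\}$, the outcome $(x^+,z)$ is enforceable by \eqref{eq:xplus}, \eqref{eq:z} and (R3). These sets cover $Y$, so (R1) applies.

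It remains to show that $w_1(A_1\times Y)<u^*$. The set $Y$ is covered by $Y_z$ and $Y'=\{y^*\}\cup[z,y(z)]$, and $z$ is good. Consider the set $L$ of (R3) for $A_1\times Y'$. Its elements with $x<x^*$ give player 1 at most $u(x,y^*)<u^*$. For $x\ge x^*$, \eqref{eq:z} shows that player 2 responds as she does within $[z,y(z)]$. By Step 3, these elements of $L$ give player 1 at most $u(c(z))$, with equality only at $c(z)$.

If $u(c(z))<u^*$, then $w_1(A_1\times Y')<u^*$, and (R1) completes the proof. If $u(c(z))\ge u^*$, then $R_1(y(z))\ge x^*$, so $c(z)\in L$, and $c(z)$ is enforceable in $A_1\times Y'$. In this case
\[
w_2(A_1\times Y')\le v(c(z))<v(b(z))\le\Gamma(Y),
\]
and (R4) gives $w_1(A_1\times Y)\le\lambda<u^*$.
\end{proof}

\section{Appendix of Subsection \ref{sec:many}}\label{A:many}

Under (O), fixing the actions of all but two players gives a two-player game that satisfies (E) and (S), with minmax payoffs equal to zero.

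Let $J$ be a set of players, let $A_J=\prod_{i\in J}A_i$, and fix actions $z$ for the players outside $J$. Say that $j\in J$ is \emph{viable} in $(J,z)$ if she can obtain a positive payoff when the other members of $J$ choose $0$. If she is not viable, then strict quasi-concavity and (E) show that every positive action gives her a negative payoff, whatever the other members of $J$ do.

\begin{alemma}\label{lem:n}
Let $k\in J$. If some $j\in J\setminus\{k\}$ is viable in $(J,z)$, then $w_k(A_J\times\{z\})\le0$.
\end{alemma}

\begin{proof}
We use induction on $|J|$. We may assume that $k$ is viable, since otherwise $u_k\le0$ on the whole box. Let $I=J\setminus\{j,k\}$. Consider the actions $y$ of player $j$ for which no member of $I$ is viable in $(J\setminus\{j\},(y,z))$. By continuity, (E) and (O), they form an interval $[s,\ol a_j]$. If $I$ is empty, then $s=0$.

For $y<s$, the induction hypothesis gives $w_k(A_{J\setminus\{j\}}\times\{(y,z)\})\le0$. By (R1), it remains to show that
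\begin{equation}\label{eq:rest}
w_k\big(A_k\times[s,\ol a_j]\times A_I\times\{z\}\big)\le0.
\end{equation}

First replace $A_I$ by $\{0\}$. If $s>0$, the inequality follows from \eqref{eq:minmax}. If $s=0$, we use the viability of $j$ and $k$. By continuity and strict quasi-concavity, $a_j=a_k=\varepsilon$ gives both of them positive payoffs for all small $\varepsilon>0$. The proof of Theorem~\ref{thm:folk} shows that this outcome is reachable, hence enforceable, in the game between $j$ and $k$. Letting $\varepsilon\to0$ gives the inequality.

Now restore the action spaces of the members of $I$ one at a time. For $i\in I$, apply Lemma~\ref{lem:step} with $O=\{u_k<\varepsilon\}$, $\nu=0$ and singleton sets. The choice $\{0\}$ leads to the previous box, which forces $O$ and on which $u_i=0$. Any other singleton leads to a box on which $u_i<0$, because $a_j\ge s$. So the enlarged box forces $O$. This proves \eqref{eq:rest}.
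\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:n}]
Let all payoffs be positive at $a$; then $a$ is interior. For $k=2,\dots,n$, put
\[
B(k)=A_1\times\dots\times A_k\times\{a_{k+1}\}\times\dots\times\{a_n\}.
\]
By (E), player 1 is viable in $(\{1,\dots,k\},(a_{k+1},\dots,a_n))$. Lemma~\ref{lem:n} gives $w_k(B(k))\le0<u_k(a)$ for $k\ge3$. By the proof of Theorem~\ref{thm:folk}, $a$ is reachable from $B(2)$. Prefixing the boxes $A=B(n)\supseteq\dots\supseteq B(2)$ shows that $a$ is reachable from $A$, and Lemma~\ref{lem:reach} applies.
\end{proof}

\end{document}
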